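# Self-Regulating Particles for Sequential Monte Carlo without Waiting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider sequential Monte Carlo (SMC) with $P$ particles on a model with $H$ stages. Its estimate of the normalizing constant has relative variance $O(H/P)$, but every stage must wait for its slowest particle. The particle cascade of Paige, Wood, Doucet and Teh removes this barrier. However, its population can explode, and its variance bound requires particles to arrive in random order. We show that waiting, explosion and loss of accuracy can be avoided together. Our algorithm, SpareFork, treats particles as self-regulating random walks that each stage forks and terminates locally. It never delays a particle, never runs more than $P$ of them, and is unbiased. Under a standard regularity condition, and for $P$ of order at least $H\log H$, its relative variance is $O(H/P)$ even if an adaptive adversary decides which simulation finishes next. This rate is optimal. At every deadline, the sampling error is within $O(H/P)$ of the best achievable by simulation on unlimited processors. We also show that the rate $H/P$ is unattainable without waiting if slow simulations may be worthless.

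## I. Introduction

SMC approximates a distribution over trajectories by a population of weighted particles. In each of $H$ stages, a simulator extends and reweights every particle. The population is then resampled, so that heavy particles are duplicated and light ones are dropped. SMC is a standard inference engine for probabilistic programs [1] and is used to steer language models [2], [3]. Under regularity conditions, $P\gtrsim H$ particles give an unbiased estimate of the normalizing constant with relative variance $O(H/P)$ [4], [5]. Without resampling, the relative variance is typically exponential in $H$.

Resampling needs the weights of all particles, so each stage lasts as long as its slowest simulation. Running times often depend on what is simulated, as with sentences of different lengths. Discarding slow simulations therefore introduces bias [6]. Methods with limited interaction [5], [7], [8] reduce communication, but a particle still waits for those it interacts with. Anytime Monte Carlo [6] puts a time budget on MCMC moves that preserve the current target, and does not apply to general propagation steps. Generations have recently been removed from approximate Bayesian computation [9], where a particle is a single simulation.

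The closest work is the *particle cascade* of Paige, Wood, Doucet and Teh [10]. A particle that reaches a stage compares its weight with the average weight of the earlier arrivals and branches accordingly. The resulting estimator is unbiased, and its variance is bounded in [10] for a fixed horizon and uniformly random arrival orders. Other orders can destabilize the population: in one experiment, $100$ particles become more than $15{,}000$ within $11$ stages. The implementation therefore keeps particles in a randomly served central queue and collapses offspring when the queue is full. To our knowledge, no barrier-free method is known to combine a bounded population with variance linear in $H$. This leaves the following question: *can SMC keep its variance $O(H/P)$ on $P$ processors if no particle ever waits and the order of completion is arbitrary?*

We regard stages as nodes and particles as walks, and formalize the question by three rules.

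**Rule 1:** A simulation can start at a node only at the instant a walk arrives there, and only from the state of that walk.

**Rule 2:** At most $P$ simulations run at any time. A running simulation may be terminated.

**Rule 3:** The algorithm has no control over which simulation finishes next and is given no normalizing constants.

A node cannot tell whether the weight it has received is most of what it will receive or a negligible part. If it forks cautiously, too few walks may carry the estimate. If it forks generously, all $H$ nodes may do so at once and flood the system.

Egger, Bitar, Ayache, Wachter-Zeh and El Rouayheb [11] meet the same dilemma when they protect random walks on a graph against failures. In their algorithm DecAFork+, a node compares a record of past visits with thresholds. It can fork early when walks appear to be missing, because it can terminate the surplus later. Its response is damped, because other nodes react to the same shortage. We carry this control principle over to SMC. Our walks never revisit a node, so the return-time statistic of [11] is replaced by the ratio of received weight to spare capacity.

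*Contributions:* We answer the question affirmatively for $P\gtrsim H\log H$. We propose SpareFork, which obeys Rules 1–3 and in which each node needs only one number from its predecessor. Its relative variance is $O(H/P)$ against every adaptive scheduler (Theorem 1). Its sampling error at every deadline is optimal up to an additive $O(H/P)$, which can save a factor of order $H$ in time over SMC with barriers (Theorem 2). Finally, we prove that the rate $H/P$ is optimal and that our condition on slow simulations cannot be dropped (Theorem 3).

## II. System Model

*Nodes and calls:* There are nodes $0,\dots,H$, with $H\ge2$. A *call* to the simulator at node $h<H$ takes a state $x$ and returns a random potential $G\ge0$ and a new state $X'$. Calls use independent randomness. Starting from a fixed state $x_0$ and making one call at each node gives a chain $(G_h,X_h)_{h=1}^H$. Define
$$
\gamma(f)=\mathbb E[G_1\cdots G_H\,f(X_H)],\qquad Z=\gamma(1),\qquad \eta=\gamma/Z .
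$$
The goal is to estimate $\gamma(f)$ and to sample from $\eta$. A state may contain its whole trajectory. We write $V_h(x)=\mathbb E[G_{h+1}\cdots G_H\mid X_h=x]$, with $V_H=1$. The *payoff* of a call at node $h$ is $\Pi=G\,V_{h+1}(X')$, and its mean is $V_h(x)$. The algorithm does not know the functions $V_h$.

*Scheduler:* When a call starts, it generates a *signal* $R$ that is hidden from the algorithm. Its result is drawn conditionally on $(x,R)$ when it finishes. The signal may be empty, may be the running time of the call, or may be the entire result. The scheduler chooses which running call finishes next. It may use all signals, results and coin flips generated so far. Bookkeeping between two completions is treated as instantaneous.

*Walks:* A walk is a state with a positive weight. Initially, the single walk $(x_0,1)$ arrives at node $0$. When the call of a walk of weight $w$ finishes, the walk arrives at the next node as $(X',wG)$, or disappears if $G=0$. The estimator is $\hat\gamma(f)=\sum wf(x)$, summed over all arrivals $(x,w)$ at node $H$.

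*Forking:* An arriving walk can be replaced by several copies that share its weight equally. Each copy makes its own call.

*Terminating:* Two walks at the same node, with weights $w_1,w_2$, can be *merged*. Walk $i$ survives with probability $w_i/(w_1+w_2)$ and continues its call with weight $w_1+w_2$. The other call is terminated.

These two operations are those of the weighted ensemble method [12]. Steering them by running sums of weights goes back at least to [13]. The problem is to choose when to apply them.

## III. Main Results: SpareFork

We first describe a baseline that obeys the rules but loses a factor $H$. We then present SpareFork, whose analysis follows in Sections IV and V.

### A. EqualShare: A Baseline

Let $a_h$ be the total weight that has arrived at node $h$ so far. Let $n_h$ be the number of walks currently at $h$, and let $b_h\le a_h$ be their total weight. A node with threshold $\theta_h$ forks arrivals into copies of weight about $\theta_h$. It also merges walks lighter than $\theta_h$ until at most one such walk remains. We then call the node *settled*. A settled node satisfies
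$$
n_h\le b_h/\theta_h+1, \tag{1}
$$
where $0/0=0$ throughout.

The threshold $\theta_h=a_h/(P/H-1)$ gives $n_h\le P/H$, so Rule 2 holds. However, when the walks travel together, they use only $P/H$ processors. The worst-case relative squared error is then at least of order $\min\{1,H^2/P\}$, as noted after Theorem 3.

### B. SpareFork: Forking into Spare Capacity

Fix a damping factor $\beta\in(0,1/6]$ and put $K=P/(2H)$. Define the *spare capacities* and thresholds by
$$
c_0=HK,\qquad c_{h+1}=c_h-n_h+K,\qquad \theta_h=\frac{a_h}{\beta c_h}. \tag{2}
$$
Thus, half of the processors are offered at node $0$ and the other half are spread along the path. Each node passes on the capacity it does not use.

> **SpareFork:** executed when weight $w\ge0$ arrives at node $h$ in state $x$
>
> 1. If $h=H$, record $(x,w)$ and stop.
> 2. Set $a_h\gets a_h+w$. Update $c_h$ and $\theta_h$ by (2).
> 3. If $w>0$, fork the walk into $\max\{1,\lfloor w/\theta_h\rfloor\}$ copies.
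> 4. For $u=h,\dots,H-1$: update $c_u$ and $\theta_u$ by (2). While two walks at $u$ are lighter than $\theta_u$, merge the two lightest.
> 5. Start the calls of the new copies that remain.

Every fork or merge produces weights below twice the threshold in use.

*Choosing the damping:* A node forks as if the walks it has not seen were lost. If they arrive later, $a_h$ grows and the surplus is merged away. Suppose that a node still holds a fraction $q$ of the weight it has received. Apart from one walk, it then uses at most a fraction $\beta q$ of its spare capacity. For small $\beta$, capacity should thus decrease along the path more slowly than suitably normalized weight does. Lemma 2 makes this precise.

## IV. Analyzing SpareFork: Population vs. Accuracy

We first bound the population (Proposition 1). We then bound the random fluctuations in terms of the weights (Lemma 1) and the weights in terms of the fluctuations (Lemma 2). Lemma 3 closes this loop. The two longer proofs, of Lemma 3 and Theorem 3, are in the appendix.

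**Assumption 1.** There are $\kappa\ge1$ and unknown numbers $v_0,\dots,v_{H-1}>0$ such that every call at node $h$, from any state $x$, satisfies almost surely
$$
\text{(a)}\quad \Pi\le\kappa v_h,\qquad\qquad \text{(b)}\quad \mathbb E[\Pi\mid x,R]\ge v_h .
$$

This follows from the usual hypothesis for SMC with barriers, condition (C) of [5]. Suppose that $G=g_{h+1}(X')$, that $g_h(x)\le\delta_1g_h(x')$ for all $x,x'$, and that the transition laws from any two states are within a factor $\delta_2$ of each other. Then $V_{h+1}$ varies by at most a factor $\delta_2$, so Assumption 1 holds with $\kappa=\delta_1\delta_2$ for *every* signal. In this case, the scheduler may even know the results of all running calls.

Assumption 1 itself requires no mixing. It also permits zero potentials, provided that the signal does not reveal a call to be nearly worthless.

**Theorem 1.** *Let Assumption 1 hold, let $\beta\le1/(6\kappa)$, and let*
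$$
P\ge 3456\,\kappa^3\beta^{-1}H\ln(5\kappa H). \tag{3}
$$
*For every scheduler, SpareFork obeys Rules 1–3. For every measurable $f$ with values in $[0,1]$, it satisfies $\mathbb E\hat\gamma(f)=\gamma(f)$ and*
$$
\frac{\mathbb E\big(\hat\gamma(f)-\gamma(f)\big)^2}{Z^2}\le\varepsilon:=\frac{2300\,\kappa^3H}{\beta P}.
$$

For $\beta=1/(6\kappa)$, the bound is $O(\kappa^4H/P)$. We have not optimized the constants. The hypotheses of Theorem 1 are in force for the rest of this section. In particular, $K\ge2$.

We normalize the model as follows. Put $v_H=1$ and multiply the potential of each call at node $h$ by $v_{h+1}/v_h$. This multiplies all weights and the threshold at node $h$ by $v_h/v_0$. It changes no decision of the algorithm and no relative error. Hence, writing $U=\mathbb E[\Pi\mid x,R]$, we may assume
$$
\Pi\in[0,\kappa],\qquad U,\ V_h,\ Z\in[1,\kappa]. \tag{4}
$$

### A. The Population Is Bounded

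**Proposition 1.** *Whenever $\theta_h$ is computed, all nodes $u<h$ are settled and satisfy*
$$
c_{u+1}\ \ge\ c_u-\frac{b_u}{\theta_u}+\frac K2\ \ge\ (1-\beta)c_u+\frac K2\ >0. \tag{5}
$$
*Fewer than $P$ calls run at any time. The total number of calls is bounded by a function of $P$ and $H$.*

*Proof.* We use induction along the execution. A completion at node $j$ removes one walk there and changes no threshold at nodes $0,\dots,j$. These nodes stay settled, and Step 4 settles the later ones in increasing order. For a settled node, (5) follows from (1), from $K-1\ge K/2$, and from $b_u/\theta_u\le\beta c_u$.

Calls start only when all nodes are settled. At that moment, $P-\sum_{u<H}n_u=c_H>0$. Finally, an arrival creates at most $\max\{1,\beta c_h\}\le P$ copies, so node $h$ makes at most $P^{h+1}$ calls. ∎

### B. On the Fluctuations at a Node

We divide the run into *steps* $t=1,2,\dots$ of three types: the creation of one copy, the completion of one call together with the update of $a_{h+1}$, and one merge. Thresholds are computed between steps. At time $0$, the initial walk has arrived, so $a_0=1$.

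For the analysis, the signal of a copy is drawn when the copy is created. This does not change the law of the run, since the algorithm ignores signals. Let $\mathcal F_t$ contain everything drawn in the first $t$ steps and, if a completion comes next, the scheduler's choice. All processes stay constant after the run ends.

A copy of weight $w$ has *worth* $wU$. If part of an arrival in state $x$ at node $u$ has not yet been turned into copies, its worth is its weight times $V_u(x)$. Let $B_u$ be the total worth currently at node $u$. Let $A_u=\sum wV_u(x)$, summed over all arrivals at $u$ so far. By (4),
$$
a_u\le A_u\le\kappa a_u,\qquad b_u\le B_u,\qquad A_0=Z. \tag{6}
$$
For $u<H$, define
$$
M_u=A_{u+1}+B_u-A_u .
$$
Define $M_u^f$ in the same way, with $V_h^f(x)=\mathbb E[G_{h+1}\cdots G_Hf(X_H)\mid X_h=x]$ replacing $V_h$ everywhere. Let $W_t$ be the largest weight that any copy has had up to step $t$.

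**Lemma 1.** *For $f$ with values in $[0,1]$, the process $M_u^f$ is a martingale that starts at $0$ and changes only in steps at node $u$. Its increment is at most $\kappa w$ in absolute value, where $w\le\min\{W_t,a_u\}$ is the largest weight of a copy taking part in step $t$. Its predictable quadratic variation satisfies*
$$
\langle M_u^f\rangle_t\le\kappa^2W_t\,a_u(t).
$$
*Moreover, $M_u\le\kappa a_u$.*

*Proof.* We omit the superscript $f$ and use only that $\Pi,U,V_u\in[0,\kappa]$. An arrival at $u$ adds the same amount to $A_u$ and $B_u$. A step at $u$ changes $M_u$ as follows.

- A creation adds $w(U-V_u(x))$.
- A completion adds $w(\Pi-U)$.
- A merge adds $w_2(U_1-U_2)$ with probability $w_1/(w_1+w_2)$, and $w_1(U_2-U_1)$ otherwise.

Each increment has conditional mean zero. The conditional variances are at most $\kappa^2w^2/4$, $\kappa^2w^2/4$ and $\kappa^2w_1w_2$, respectively.

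Let $Q$ be the sum of the squared weights of the copies at $u$ that are present or have completed. A creation adds $w^2$ to $Q$, a merge adds $2w_1w_2$, and a completion leaves $Q$ unchanged. Hence, creations and merges contribute at most $\kappa^2Q/2$ to $\langle M_u\rangle$, and completions contribute at most $\kappa^2Q/4$. Forks and merges conserve weight, so $Q\le W_ta_u$. Conservation of weight also gives $A_{u+1}+B_u\le\kappa a_u$. ∎

### C. A Bound on the Thresholds

For $0\le s<h<H$, consider the window of nodes $s,\dots,h-1$ and put
$$
M_{s,h}=\sum_{u=s}^{h-1}M_u=A_h+\sum_{u=s}^{h-1}B_u-A_s,\qquad D_{s,h}=\sum_{u=s}^{h-1}a_u .
$$
Let $Y_t$ be the smallest $y\ge1/H$ such that $M_{s,h}\le\sqrt{yD_{s,h}}$ holds for all windows at all times up to $t$. The next statement is deterministic.

**Lemma 2.** *Let $\omega=8\kappa/(\beta K)$. For all $t$ and all $h<H$,*
$$
a_h(t)\le2Z+HY_t\qquad\text{and}\qquad W_{t+1}\le\omega Y_t .
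$$

*Proof.* Fix $t$, put $y=Y_t$, and take a window of length $k=h-s$. Let
$$
m=\max_{s\le j\le h}\Big(a_j+\sum_{u=s}^{j-1}b_u\Big).
$$
Then $D_{s,j}\le km$ for $j\le h$. By (6) and the definition of $Y_t$,
$$
m\le A_s+\sqrt{ykm}\le A_s+\frac{yk+m}2 .
$$
Therefore,
$$
a_h+\sum_{u=s}^{h-1}b_u\le m\le2A_s+yk. \tag{7}
$$
Taking $s=0$ proves the first claim, which is trivial for $h=0$.

Now suppose that $\theta_h$ is computed at time $t$, and put $\bar\theta=y/(\beta K)$. We show that $\theta_h\le4\kappa\bar\theta$. Since $y\ge1/H$, we have $\theta_0=1/(\beta HK)\le\bar\theta$. For $h\ge1$, let $s$ be the largest index below $h$ with $\theta_s\le\bar\theta$. Then $A_s\le\kappa a_s\le\kappa\beta\bar\theta c_s$, so (7) gives
$$
m\le\beta\bar\theta\,(2\kappa c_s+Kk). \tag{8}
$$
Apply the second bound of (5) at node $s$. Apply its first bound at the nodes $s<u<h$, where $\theta_u>\bar\theta$. Summing, and using (8) and $\beta\le1/(6\kappa)$, we obtain
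$$
\begin{aligned}
c_h&\ge(1-\beta)c_s-\frac m{\bar\theta}+\frac{Kk}2\\
&\ge(1-\beta-2\kappa\beta)\,c_s+\Big(\frac12-\beta\Big)Kk\\
&\ge\frac{c_s}2+\frac{Kk}3\ \ge\ \frac{2\kappa c_s+Kk}{4\kappa}.
\end{aligned}
$$
With (8), this gives $\theta_h\le m/(\beta c_h)\le4\kappa\bar\theta$.

Every weight that a copy has had up to step $t+1$ is below twice a threshold computed by time $t$. Since $Y$ is nondecreasing, the second claim follows. ∎

### D. Bounding the Variance

Lemmas 1 and 2 form a feedback loop whose gain is proportional to $1/K$. For $Y$ to grow from $y$ to $9y$, some window must undergo a large deviation while all weights are still small compared with $y$. This gives a good-$\lambda$ inequality in the style of Burkholder and Gundy [14].

**Lemma 3.** *For every $y\ge1/H$,*
$$
\Pr(Y_\infty>9y)\le\tfrac1{250}\Pr(Y_\infty>y).
$$

*Proof of Theorem 1.* Rules 1 and 3 hold by construction, and Rule 2 holds by Proposition 1. Iterating Lemma 3 gives $\Pr(HY_\infty>9^j)\le250^{-j}$ for all $j\ge0$. Hence,
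$$
\mathbb E(HY_\infty)^2\le1+\sum_{j\ge0}(81^{j+1}-81^j)\,250^{-j}\le121,
$$
and so $\mathbb E[HY_\infty]\le11$.

When the run ends, every $B_u$ vanishes, so $\sum_{u<H}M_u^f=\hat\gamma(f)-\gamma(f)$. The number of steps is bounded, which proves unbiasedness. The martingales $M_u^f$ never change in the same step, so they are orthogonal. By Lemmas 1 and 2,
$$
\begin{aligned}
\mathbb E\big(\hat\gamma(f)-\gamma(f)\big)^2
&\le\kappa^2\sum_{u<H}\mathbb E[W_\infty\, a_u(\infty)]\\
&\le\kappa^2\omega\,\mathbb E\big[HY_\infty(2Z+HY_\infty)\big]\\
&\le\kappa^2\omega\,(22Z+121)\ \le\ 143\,\kappa^2\omega Z^2 .
\end{aligned}
$$
Substituting $\omega=16\kappa H/(\beta P)$ completes the proof. ∎

## V. Optimality of SpareFork

### A. The Error at a Deadline

Suppose that the signal of each call includes its duration $\tau>0$, and that calls finish in real time. The duration may depend on both the input and the result. We let each state record the total duration $T$ of the chain of calls that produced it.

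A method that returns a simulated state of node $H$ by time $t_*$ can only return a state with $T\le t_*$. Its total variation distance from $\eta$ is therefore at least $\eta(T>t_*)$, however many processors it has. SpareFork nearly attains this bound for all $t_*$ simultaneously.

**Theorem 2.** *Under the hypotheses of Theorem 1, stop SpareFork at any fixed time $t_*$. Return one of the walks recorded at node $H$, chosen with probability proportional to its weight, or a failure symbol if there is none. The law $\nu$ of the output satisfies*
$$
d_{\mathrm{TV}}(\nu,\eta)\le\eta(T>t_*)+3\varepsilon .
$$
*If $\mathbb E[\tau\mid x]\le\mu$ for every call, then $\eta(T>t_*)\le\kappa\mu H/t_*$.*

*Proof.* For the analysis, let the run continue to its end. Put $z=\hat\gamma(1)/Z$ and $\hat\eta=\hat\gamma/\hat\gamma(1)$, with $\hat\eta=0$ if $z=0$. For $f$ with values in $[0,1]$, let $\Delta=\hat\eta(f)-\eta(f)$. By Theorem 1,
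$$
z\Delta=\big(\hat\gamma(f)-\eta(f)\hat\gamma(1)\big)/Z
$$
has mean zero and $L^2$ norm at most $2\sqrt\varepsilon$. Since $\Delta=z\Delta+(1-z)\Delta$ and $|\Delta|\le1$, we get $\|\Delta\|_2\le3\sqrt\varepsilon$. Thus,
$$
|\mathbb E\Delta|=|\mathbb E[(1-z)\Delta]|\le3\varepsilon .
$$

By Rule 1, a walk reaches node $H$ exactly at the time $T$ recorded in its state. Hence, for every measurable set $S$ of states,
$$
\nu(S)\ge\mathbb E\,\hat\eta\big(S\cap\{T\le t_*\}\big)\ge\eta(S)-\eta(T>t_*)-3\varepsilon .
$$
This proves the first claim.

By (4), the call at node $h$ contributes
$$
\frac{\mathbb E[G_1\cdots G_h\,\tau\,\Pi]}Z\le\frac{\kappa\mu\,\mathbb E[G_1\cdots G_hV_h(X_h)]}Z=\kappa\mu
$$
to the mean of $T$ under $\eta$. Markov's inequality gives the second claim. ∎

For example, let each call independently last $H$ time units with probability $1/H$, and one unit otherwise. With barriers and $P\ge H$ particles, each stage contains a long call with probability at least $1-1/e$. The expected running time is then at least $(1-1/e)H^2$. SpareFork reaches error $\delta+3\varepsilon$ by time $2\kappa H/\delta$.

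### B. Lower Bounds

The next result holds for every algorithm that obeys Rules 1–3. The algorithm may be centralized, and its estimate $\hat Z$ may be any function of what it observes.

**Theorem 3.** *There are universal constants $\alpha>0$ and $H_0$ such that the following holds for all $H\ge H_0$ and every such algorithm.*

1. *For $P\ge1$, there are a scheduler and a model satisfying Assumption 1 with $\kappa=2$ for which*
$$\mathbb E(\hat Z/Z-1)^2\ge\alpha\min\{1,H/P\}.$$
2. *Let $P\ge H$, and weaken Assumption 1(b) to $V_h(x)\ge v_h$. Then there are a scheduler and a model with $\kappa=2$ for which*
$$\mathbb E(\hat Z/Z-1)^2\ge\alpha\min\{1,H\ln H/P\}.$$

Part 1 shows that Theorem 1 has the optimal rate. Its proof uses only a bound on the number of calls running at a single node. It therefore applies to EqualShare with $P/H$ in place of $P$. Part 2 shows that the conditioning on the signal in Assumption 1(b) cannot be removed.

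## VI. Conclusion

Local forking and termination give SMC the variance rate $H/P$ with no waiting, a hard cap on the population, and an arbitrary order of completion. The rate is optimal, and the error at every deadline is optimal up to $O(H/P)$. Our proof needs $P\gtrsim H\log H$, whereas SMC with barriers needs only $P\gtrsim H$. We do not know whether this logarithm is necessary. It also remains to find the best dependence on $\kappa$, to bound the total number of calls sharply, and to allow delays in the messages that carry the spare capacities.

## Appendix

This appendix proves Lemma 3 and Theorem 3. We use Freedman's inequality [15]: if a martingale $N$ starts at $0$ and has increments bounded by $b$ in absolute value, then for $x,v>0$,
$$
\Pr\big(\exists t:\ N_t\ge x,\ \langle N\rangle_t\le v\big)\le\exp\Big(-\frac{x^2}{2(v+bx)}\Big).
$$

*Proof of Lemma 3.* Let $\rho$ and $\rho'$ be the first times at which $Y_t>y$ and $Y_t>9y$, respectively. Since $Y_0=1/H$, we have $\rho\ge1$. Put $W=9\omega y$ and $L=\ln(5\kappa H)$. By Lemma 2, $W_t\le W$ for all $t\le\rho'$. Condition (3) states that $\beta K\ge1728\kappa^3L$, so
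$$
\kappa^2W=\frac{72\kappa^3y}{\beta K}\le\frac y{24L}. \tag{9}
$$

We first bound the overshoot at time $\rho$. Fix a window and write $M,D$ for $M_{s,h},D_{s,h}$. The process $D$ is nondecreasing. By Lemma 1 and (9), step $\rho$ increases $M$ by at most
$$
\kappa\min\{W,D(\rho)\}\le\kappa\sqrt{WD(\rho)}\le\sqrt{yD(\rho)} .
$$
Hence, $M(\rho)\le2\sqrt{yD(\rho)}$ for every window. If $\rho'<\infty$, some window satisfies $M(\rho')>3\sqrt{yD(\rho')}$, and therefore
$$
M(\rho')-M(\rho)>\sqrt{yD(\rho')}. \tag{10}
$$

Next, we locate $D(\rho')$ for this window. Lemma 1 gives $M\le\kappa D$, so $D(\rho')>y/\kappa^2$. At time $\rho'-1$, Lemma 2 gives $a_u\le2\kappa+9yH\le11\kappa yH$ for every $u<H$. Since $G\le\Pi\le\kappa$, step $\rho'$ adds at most $\kappa W\le y$ to a single $a_u$. Thus, $D(\rho')\le12\kappa yH^2$.

It follows that $d<D(\rho')\le2d$ for some $d=2^iy/\kappa^2$ with integer $0\le i<\log_2(12\kappa^3H^2)$. There are at most $5\kappa^3H^2$ such values of $d$.

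Fix a window and a value of $d$, and condition on $\mathcal F_\rho$ with $\rho<\infty$. The martingale $M(t\wedge\rho')-M(\rho)$, $t\ge\rho$, has increments bounded by $\kappa W$. If (10) holds with $d<D(\rho')\le2d$, it exceeds $\sqrt{yd}$ while its predictable quadratic variation is at most $2\kappa^2Wd$. Since $y\le\kappa^2d$, we also have $\kappa W\sqrt{yd}\le\kappa^2Wd$. By Freedman's inequality and (9), the conditional probability of this event is at most
$$
\exp\Big(-\frac{yd}{6\kappa^2Wd}\Big)\le e^{-4L}=(5\kappa H)^{-4}.
$$
There are at most $H^2/2$ windows. On $\{\rho<\infty\}$, a union bound gives
$$
\Pr(\rho'<\infty\mid\mathcal F_\rho)\le\frac{H^2}2\cdot\frac{5\kappa^3H^2}{(5\kappa H)^4}\le\frac1{250}.
$$
Taking expectations proves the lemma. ∎

*Proof of Theorem 3.* We draw a random model and bound the Bayes risk. Take $m=1$ for Part 1 and $m=\lfloor\sqrt H\rfloor$ for Part 2, so that $m\le P$. Put $\ell=\sum_{j\le m}1/j$ and $\sigma=\sum_{j\le m}j^{-2}\in[1,2)$.

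*The model.* Let $J_1,J_2,\dots$ be independent with $\Pr(J_i=j)=\pi_j:=j^{-2}/\sigma$ for $1\le j\le m$. Put $u_0=-1$ and $u_i=u_{i-1}+J_i$. The nodes $u_i<H$ with $i\ge1$ are *fertile*, and the other nodes below $H$ are *barren*. For each $i\ge1$, independently draw $p_i$ uniformly from $[0,1]$, and then a sequence of independent Bernoulli$(p_i)$ coins.

Each node has a single state. The signal of a call is *fast* or *slow*, with probability $1/2$ each. A fast call returns $G=1$. A slow call at a barren node returns $G=0$. The $k$-th slow call to finish at $u_i$ returns $1$ plus the $k$-th coin of sequence $i$.

The mean potential is $1/2$ at a barren node and $\lambda_i=1+p_i/2$ at $u_i$. The constant $Z$ is the product of these means. For $m=1$, all nodes are fertile, and Assumption 1 holds with $v_h=V_{h+1}$ and $\kappa=2$. For general $m$, the weakened assumption holds with $v_h=V_h$ and $\kappa=2$.

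The scheduler finishes a fast call whenever one is running. Otherwise, it finishes a slow call at the lowest occupied node. Ties are broken by starting order. The run is finite by Rules 1 and 2.

*The information available.* For $i\ge1$, consider the first moment at which the algorithm has finished reacting, no fast call is running, and no call is running at a node $\le u_{i-1}$. Let $N_{i,j}$ be the number of calls then running at node $u_{i-1}+j$, taken to be zero if this index is at least $H$. Rule 2 gives $\sum_{j\le m}N_{i,j}\le P$.

Up to this moment, no slow call beyond $u_{i-1}$ has finished. Hence, the numbers $N_{i,j}$ are determined by the seed of the algorithm, the signals, and the gaps and observed coins with index below $i$. In particular, they are independent of $(J_i,p_i)$. After this moment, the barren nodes before $u_i$ return only zeros, so no walk arrives at $u_i$ again. By Rule 1, the algorithm sees at most $N_{i,J_i}$ coins of sequence $i$.

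Reveal the seed, all signals, all gaps, and the first
$$
k_i=N_{i,J_i}+\lceil P/m\rceil
$$
coins of each sequence $i$. These data determine $\hat Z$. Each $k_i$ depends on the coins only through the revealed coins of earlier sequences. The likelihood therefore factorizes, and given the data, the $p_i$ are independent with their usual Beta posteriors.

Let $\zeta_i$ be the posterior variance of $p_i$. With $s$ successes among $k_i=k$ coins,
$$
\zeta_i=\frac{(s+1)(k-s+1)}{(k+2)^2(k+3)}\le\frac m{4P}=:\zeta_{\max}.
$$
Given the earlier data and $J_i$, the number $s$ is uniform on $\{0,\dots,k\}$, so $\zeta_i$ has mean $1/(6(k+2))$. Let $\mathbb E_{i-1}$ denote expectation given the seed, the signals, and the gaps and revealed coins with index below $i$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_{i-1}\zeta_i=\sum_{j\le m}\frac{\pi_j}{6(N_{i,j}+\lceil P/m\rceil+2)}
\ge\frac{\big(\sum_j\sqrt{\pi_j}\big)^2}{6(2P+3m)}\ge\frac{\ell^2}{60P}=:\bar\zeta .
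$$

*Summing over the fertile nodes.* Let $r=\lfloor H/(4\ell)\rfloor$. Since $\mathbb EJ_i\le\ell$, Markov's inequality gives $\Pr(u_r\ge H)\le1/4$. By convexity,
$$
\mathbb E_{i-1}e^{-\zeta_i/\zeta_{\max}}\le\exp\big(-(1-e^{-1})\bar\zeta/\zeta_{\max}\big).
$$
Consequently,
$$
\Pr\Big(\sum_{i\le r}\zeta_i\le\frac{r\bar\zeta}2\Big)\le\exp\Big(-\frac{r\bar\zeta}{8\zeta_{\max}}\Big)=\exp\Big(-\frac{r\ell^2}{120m}\Big).
$$
For both choices of $m$ and large $H$, this is at most $1/4$, and $r\ge H/(8\ell)$. Thus, with probability at least $1/2$,
$$
\sum_{i\ge1:\,u_i<H}\zeta_i\ge\frac{H\ell}{960P}. \tag{11}
$$

*The risk.* Condition on the revealed data. The function $p\mapsto1/(1+p/2)$ is at most $1$ on $[0,1]$, and its slope has absolute value at least $2/9$. Hence,
$$
\chi_i:=\frac{\operatorname{Var}(1/\lambda_i)}{(\mathbb E[1/\lambda_i])^2}\ge\frac{\zeta_i}{21}.
$$
Minimizing over the value of $\hat Z$ and using posterior independence, we get
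$$
\mathbb E(\hat Z/Z-1)^2\ge1-\frac{(\mathbb EZ^{-1})^2}{\mathbb EZ^{-2}}
=1-\prod_i\frac1{1+\chi_i}\ge\frac12\min\Big\{1,\sum_i\chi_i\Big\},
$$
where $i$ ranges over the fertile nodes. By (11), the Bayes risk is at least a universal constant times $\min\{1,H\ell/P\}$. Some model in the support of the prior has at least this risk. Finally, $\ell=1$ in Part 1 and $\ell\ge\frac12\ln H$ in Part 2. ∎
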